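# Spectral Sparsification of Metrics and Kernels by Short Paths and Random Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $n$ points defines a complete graph once each pair is weighted by its distance, or by a kernel that decays with distance. Quanrud (SODA 2021) showed that for every metric, and for every smooth kernel on a Euclidean space, a $(1\pm\epsilon)$-spectral approximation of this graph can be found with $\tilde O(n/\epsilon^2)$ weight evaluations and in nearly linear time. His proof uses a peeling argument with several cases for metrics, and two separate algorithms for kernels.

We give short proofs of both halves of this result. For metrics, the key bound on effective resistance comes from summing one inequality about walks of length three. For kernels, a single random ordering of the points handles every degree of smoothness and every distance scale. This also removes the dependence on the spread of the point set. The only substantial tool we assume is the matrix Chernoff bound.

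## 1 Introduction

A geometric graph is described by $n$ points and a rule for weighting pairs, but it has $\binom n2$ edges. A fast graph algorithm is therefore of little use until the graph has been replaced by a sparse one, and the replacement must be found without looking at most of the edges. Quanrud [16] showed how to do this, preserving the Laplacian up to a factor $1\pm\epsilon$, when the weights come from a *metric* or from a *smooth kernel*. This paper simplifies the proof in both settings.

### 1.1 Metrics

Here the weights form a metric $d$ on a set $V$, available through an oracle. Indyk [13] began the study of algorithms that read few of the distances. Chechik, Cohen, and Kaplan [9] and Esfandiari and Mitzenmacher [11] showed how to sample pairs roughly in proportion to their distance. Quanrud [16] proved that such a sample is a spectral sparsifier, because every effective resistance is $O(n/D)$, where $D$ is the sum of all distances. To prove this bound he classifies edges as far or close, repeatedly removes a longest far edge, analyzes that edge in three cases, and treats what remains by a separate argument.

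A shorter route to the resistance bound is implicit in later work on distance matrices. Byrne, Johnston, Schildkraut, and Tait [6] showed that the normalized Laplacian of a metric has a constant spectral gap, and Kumar and Patra [14] obtained the optimal constant $2/3$. The latter proof centers the test vector, splits it into positive and negative parts, averages the triangle inequality over weighted triples, and compares the vector with its absolute value. Together with the fact that every weighted degree is at least $D/(n-1)$, it bounds the resistances by $3n/D$. This is the shortest earlier argument that we know.

### 1.2 Kernels

Here $V\subset\mathbb R^d$, and the weights come from a symmetric, nonnegative function $\kappa$. Informally, $\kappa$ is $(\beta,t)$-smooth if, up to a factor $\beta$, it decays no faster than the $t$th power of the distance. Section 4.1 has the definition.

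Backurs, Charikar, Indyk, and Siminelakis [2] studied density estimation for smooth kernels. Quanrud [16] gave two sparsification algorithms. For $t=1$, he sorts the points along random lines and samples a pair in inverse proportion to its difference in rank. For larger $t$, he builds quadtrees on random $t$-dimensional projections and samples from neighboring cells at every level. The second analysis must also bound the spread (the ratio of largest to smallest distance) of the projected points, and its bounds depend on the spread $\Phi$ of $V$.

We know of no other proof of the nearly linear bound. The sparsifier of Alman, Chu, Schild, and Song [1] has an $n^{o(1)}$ overhead, and that of Bakshi, Indyk, Kacham, Silwal, and Zhou [3] depends on a lower bound for the kernel values.

### 1.3 Algorithms and results

Our three theorems imply the theorems with the same numbers in [16]. Throughout, $n\ge2$, $\epsilon\in(0,1)$, and $Q\ge 1$ is the time to evaluate one weight. "High probability" means $1-O(n^{-c})$ for any desired constant $c$, and $C$ denotes a sufficiently large constant depending on $c$. Real arithmetic and draws of uniform, Gaussian, and exponential variables take unit time.

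#### 1.3.1 Spectral sparsification of metrics

**Theorem 1.1.** *For any metric on $n$ points, a $(1\pm\epsilon)$-spectral approximation with $O(n\log(n)/\epsilon^2)$ edges can be computed with high probability in $O(Qn\log(n)/\epsilon^2)$ time.*¹

As in [16], the theorem rests on a uniform bound on resistances.

**Theorem 1.2.** *In the complete graph weighted by a metric on $n$ points with total distance $D$, every effective resistance is at most $12n/D$.*

The proof is based on one observation. Given *any* edge $uv$, any two vertices can be joined through $\{u,v\}$ in at most three steps, each of weight at least $d(u,v)/2$. Summing over $uv$ gives the theorem. The constant is worse than the one obtained from [14]. In exchange, the proof needs no decomposition of the graph or the test vector and no degree bound, and it uses the triangle inequality in only one step.

¹ The running time printed in [16, Theorem 1.1] lacks the factor $1/\epsilon^2$, which does appear in Figure 2 of that paper. Dependence on $\epsilon$ is unavoidable: for the uniform metric and $\epsilon<1/n$, the output must contain every edge.

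#### 1.3.2 Spectral sparsification of kernels

**Theorem 1.3.** *For any $(\beta,t)$-smooth kernel and any $n$ points in $\mathbb R^d$, one can compute with high probability a $(1\pm\epsilon)$-spectral approximation of the kernel graph with at most*

$$m=O\big(\beta e^{O(t)}\,n\log^2(n)/\epsilon^2\big)$$

*edges, and $O(m/n)$ edges at each vertex. The running time is*

$$O\big(e^{O(t)}\,nd\log n+\beta e^{O(t)}\,n\log^2(n)(\log n+Q)/\epsilon^2\big).$$

For $t=1$ these are the bounds of [16, Theorem 4.12], with the cost of projecting made explicit. For larger $t$ they remove the dependence on $\Phi$.²

The idea is that Quanrud's rank-based algorithm works for every $t$ once the order is chosen differently. We project onto $\lceil t\rceil$ random lines and give each gap between consecutive points an exponential clock whose rate is the length of the gap. Two points are compared at the earliest gap that separates them. The probability that two points are still unseparated at a given time has an exact formula, and this formula replaces the analysis of cells, neighbors, levels, and spread.

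We do not revisit the density estimation data structure that [16] derives from its sparsifier.

² The proof of [16, Theorem 4.17] bounds the total importance by $\beta e^{O(t)}n(\log n+\log\Phi)$, and its sampling lemma multiplies this by $\log(n)/\epsilon^2$. We compare with the resulting number of samples. The bounds printed in that theorem omit some of these factors, all of which are hidden by the $\tilde O$ in [16, Theorem 1.3].

### 1.4 Additional related work

Several ingredients below are borrowed.

- From [16] we keep the use of two-edge paths in kernel graphs, inverse-rank sampling, and the plan of projecting to about $t$ dimensions and applying Markov's inequality. Low-dimensional projections were used for smooth kernels earlier in [2].
- Our metric sampler is a variant of the product distribution of [9].
- Bounding a quadratic form by routing along paths is classical [10].
- Cuts driven by exponential clocks come from the Mondrian process of Roy and Teh [17]. Its collision probability is computed in [4], and after a random rotation in [15].
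- Sorting points lexicographically by hash bits appears in work of Charikar [8]. Locality-sensitive orderings [7, 12] likewise reduce geometric problems to the line.

What we believe to be new is the three-step routing in Theorem 1.2 and the use of clock orders for sparsification.

### 1.5 Organization

Section 2 gives the two facts shared by both settings. Section 3 treats metrics and Section 4 treats kernels. Neither of those sections depends on the other.

## 2 Preliminaries

Let $G$ be a complete graph on $n$ vertices $V$ with weights $w\ge0$. For a vector $x\in\mathbb R^V$, the **energy** of an edge $uv$ is

$$\mathcal E(uv)=w(uv)(x_u-x_v)^2=\langle x,L_{uv}x\rangle .$$

The **Laplacian** is $L=\sum_{uv}L_{uv}$, summed over unordered pairs. A graph $H$ with Laplacian $L_H$ is a **$(1\pm\epsilon)$-spectral approximation** of $G$ if $(1-\epsilon)L\preceq L_H\preceq(1+\epsilon)L$.

The **effective resistance** $R(ab)$ is the least $R$ such that $(x_a-x_b)^2\le R\,\langle x,Lx\rangle$ for all $x$. The **importance** $\ell(ab)$ is the least $\ell\ge0$ such that $L_{ab}\preceq\ell L$. Thus $\ell(ab)=w(ab)R(ab)$ when $w(ab)>0$.

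Suppose a walk from $a$ to $b$ has at most $j$ edges, each of weight at least $\omega$. Then the Cauchy–Schwarz inequality gives

$$\omega\,(x_a-x_b)^2\le j\cdot(\text{sum of the energies along the walk}).\tag{1}$$

We use the following form of the matrix Chernoff bound [19, Theorem 1.1]. Let $X_1,\dots,X_m$ be independent random symmetric $r\times r$ matrices with $0\preceq X_i\preceq\delta I$ and $\sum_i\mathrm E[X_i]=I$. Then

$$(1-\epsilon)I\preceq\sum_iX_i\preceq(1+\epsilon)I\quad\text{except with probability at most }2r\,e^{-\epsilon^2/(3\delta)}.\tag{2}$$

Taking $r=1$ shows that a binomial variable with mean $\mu$ lies in $[\mu/2,3\mu/2]$ except with probability at most $2e^{-\mu/12}$.

The next lemma is the sampling theorem of Spielman and Srivastava [18]; compare [16, Lemma 2.1].

**Lemma 2.1.** *Suppose a sampler returns each edge $ab$ with probability $q(ab)$, and otherwise returns nothing. Suppose also that $\ell(ab)\le\tau\,q(ab)$ for every edge. Call the sampler $m=\lceil C\tau\log(n)/\epsilon^2\rceil$ times independently, and whenever it returns $ab$, add that edge to $H$ with weight $w(ab)/(m\,q(ab))$. Then with high probability $H$ is a $(1\pm\epsilon)$-spectral approximation of $G$.*

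*Proof.* Every $L_{ab}$ vanishes on the null space of $L$, so we may work on the range of $L$. Let $X_i=L^{-1/2}L_{ab}L^{-1/2}/(m\,q(ab))$ if the $i$th call returns $ab$, and let $X_i=0$ if it returns nothing. The hypothesis gives $0\preceq X_i\preceq(\tau/m)I$. It also shows that $q(ab)>0$ whenever $w(ab)>0$, so $\mathrm E[X_i]=I/m$. Now apply (2) to $\sum_iX_i=L^{-1/2}L_HL^{-1/2}$. ∎

Our samplers draw from fixed distributions on at most $n$ items. By the alias method [20], each draw takes $O(1)$ time after $O(n)$ preprocessing.

## 3 Metrics

Let the weights be a metric $d$. Write $D=\sum_{uv}d(u,v)$ and $\deg(u)=\sum_vd(u,v)$. The algorithm is given in Figure 1.

```
sparsify-metric(V, d, ε)
1. draw ⌈C log n⌉ vertices uniformly and independently, compute their
   degrees, and let r be one of least degree
2. apply Lemma 2.1 with τ = 48n to the following sampler:
   A. draw a ∈ V with probability d(r,a)/deg(r)
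   B. draw b ∈ V uniformly
   C. return ab if a ≠ b
```
*Figure 1: Sparsifying a metric.*

The sampler returns the edge $ab$ with probability

$$q(ab)=\frac{d(r,a)+d(r,b)}{n\deg(r)}.$$

**Lemma 3.1.** *With high probability, $q(ab)\ge d(a,b)/(4D)$ for every edge $ab$.*

We prove Lemma 3.1 in Section 3.1 and Theorem 1.2 in Section 3.2. Together they give the sparsifier.

*Proof of Theorem 1.1.* With high probability, every edge satisfies

$$\ell(ab)\overset{\text{(a)}}\le \frac{12n\,d(a,b)}{D}\overset{\text{(b)}}\le48n\,q(ab),$$

by (a) Theorem 1.2 and (b) Lemma 3.1. Hence Lemma 2.1 applies. Step 1 takes $O(Qn\log n)$ time, and each of the $O(n\log(n)/\epsilon^2)$ samples takes $O(Q)$ time. ∎

### 3.1 Sampling edges by length

*Proof of Lemma 3.1.* The average degree is $2D/n$, so at least half of the vertices have degree at most $4D/n$. With high probability step 1 draws one of them, and then the denominator of $q(ab)$ is at most $4D$. The numerator is at least $d(a,b)$ by the triangle inequality. ∎

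### 3.2 Effective resistance of edges

*Proof of Theorem 1.2.* Fix vertices $a,b$ and a vector $x\in\mathbb R^V$. Given an edge $uv$, let $a'$ be an endpoint of $uv$ farthest from $a$, and let $b'$ be an endpoint farthest from $b$. By the triangle inequality, $d(a,a')$ and $d(b,b')$ are at least $d(u,v)/2$. Apply (1) to the walk $a,a',b',b$, skipping the middle step if $a'=b'$. This gives

$$d(u,v)\,(x_a-x_b)^2\le6\big(\mathcal E(aa')+\mathcal E(uv)+\mathcal E(bb')\big).$$

Now sum over all edges $uv$. A vertex can serve as $a'$ only for the $n-1$ edges that contain it, and the same holds for $b'$. Therefore

$$D\,(x_a-x_b)^2\le6\big((n-1)+1+(n-1)\big)\langle x,Lx\rangle\le12n\,\langle x,Lx\rangle.\qquad∎$$

## 4 Spectral sparsification of kernels

In this section $V$ is a set of $n$ points in $\mathbb R^d$ and the weights are given by $\kappa$.

### 4.1 The smoothness condition

We work with the most general of the smoothness conditions in [16], namely Condition 4.1 of that paper, with the denominator cleared.

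**Condition 4.1.** *A symmetric, nonnegative kernel $\kappa$ is **$(\beta,t)$-smooth**, for $\beta,t>0$, if all distinct points $a,b,z$ satisfy*

$$\kappa(a,b)\,\min\left\{\frac15,\frac{\|a-b\|}{\|a-z\|},\frac{\|a-b\|}{\|b-z\|}\right\}^t\le\beta\min\{\kappa(a,z),\kappa(b,z)\}.$$

Increasing $\beta$ preserves the condition, and we assume $\beta\ge1$.

### 4.2 Importance of edges in kernel graphs

For distinct $a,b\in V$, define

$$\rho(z)=\frac{\|a-b\|}{\max\{\|a-b\|,\|a-z\|\}},\qquad N(a,b)=\sum_{z\in V}\rho(z)^t.$$

Thus $N(a,b)$ counts the points within distance $\|a-b\|$ of $a$, and counts more distant points fractionally. We will show that the importance of $ab$ is at most about $1/N(a,b)$, and that $a$ and $b$ are often within about $N(a,b)$ places of each other in our random order.

**Lemma 4.2.** *For all distinct $a,b\in V$, we have $\ell(ab)\le2\cdot5^t\beta/N(a,b)$.*

*Proof.* Fix $x\in\mathbb R^V$ and $z\notin\{a,b\}$. Since $\|b-z\|\le2\max\{\|a-b\|,\|a-z\|\}$, the minimum on the left of Condition 4.1 is at least $\rho(z)/5$. So both edges of the path $a,z,b$ have weight at least $\kappa(a,b)\rho(z)^t/(5^t\beta)$, and (1) gives

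$$\rho(z)^t\,\mathcal E(ab)\le2\cdot5^t\beta\,\big(\mathcal E(az)+\mathcal E(zb)\big).$$

Sum over $z\notin\{a,b\}$, and add the inequality $2\mathcal E(ab)\le2\cdot5^t\beta\,\mathcal E(ab)$ to account for $\rho(a)=\rho(b)=1$. No edge appears twice on the right, so $N(a,b)\,\mathcal E(ab)\le2\cdot5^t\beta\,\langle x,Lx\rangle$. ∎

### 4.3 Gaussian projections

Let $\gamma$ be a standard Gaussian variable. If $g$ is a standard Gaussian vector in $\mathbb R^d$, then $\langle g,v\rangle$ has the same distribution as $\|v\|\gamma$. For $\lambda\ge0$, let $\varphi(\lambda)=\mathrm E\big[e^{-\lambda|\gamma|}\big]$. Then

$$\varphi(1)\ge\frac1e\qquad\text{and}\qquad\varphi(\lambda)\le\frac1{\max\{1,\lambda\}}.\tag{3}$$

The first bound follows from Jensen's inequality and $\mathrm E|\gamma|\le1$. For the second, clearly $\varphi\le1$. Moreover, $|\gamma|$ has density less than $1$, so $\varphi(\lambda)\le\int_0^\infty e^{-\lambda y}\,dy=1/\lambda$.

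### 4.4 Smooth kernels and random orders

#### 4.4.1 Algorithm

Let $s=\lceil t\rceil$ and $h=\sum_{j=1}^{n-1}1/j=O(\log n)$. The algorithm is given in Figure 2. Ties among projections or clocks have probability zero, and we ignore them.

```
clock-order(V, s)
1. for j = 1, ..., s, draw a standard Gaussian vector g_j and sort the
   values ⟨g_j, v⟩, v ∈ V, along a line
2. give each of the s(n-1) gaps between consecutive values an independent
   exponential random variable (its clock), with rate the length of the gap
3. sort V so that u precedes v if u lies to the left of the gap that has
   the earliest clock among all gaps separating u from v

sparsify-kernel(V, κ, β, t, ε)
1. compute k = ⌈C e^s log n⌉ independent orders by clock-order(V, s)
2. apply Lemma 2.1 with τ = 16 · 5^t · e^(2s) · β n h to the following sampler:
   A. draw one of the k orders and a position p ∈ {1, ..., n} uniformly
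   B. draw j ∈ {1, ..., n-1} with probability 1/(jh)
   C. if p + j ≤ n, return the pair at positions p and p + j of that order
```
*Figure 2: Sparsifying a smooth kernel.*

To see that step 3 of `clock-order` defines a linear order, list the gaps by increasing clock. Give each point a binary **label** with one bit per gap, equal to $0$ if the point lies to the left of that gap and $1$ otherwise. Step 3 sorts these labels lexicographically. When $s=1$, the result is the order along the line, as in [16].

The labels are never written down. On each line, the gaps separating $u$ from $v$ are consecutive. We tabulate the earliest gap in every run of $2^i$ consecutive gaps, which takes $O(n\log n)$ time per line by doubling $i$ [5]. Every run is a union of two tabulated runs, so a comparison takes $O(s)$ time. Hence `clock-order` takes $O(sn(d+\log n))$ time.

Let $\Delta_i(ab)$ be the absolute difference between the positions of $a$ and $b$ in the $i$th order. The sampler returns the edge $ab$ with probability

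$$q(ab)=\frac1{knh}\sum_{i=1}^k\frac1{\Delta_i(ab)}.\tag{4}$$

#### 4.4.2 Analysis

**Lemma 4.3.** *Fix distinct $a,b\in V$ and an index $i$. With probability at least $e^{-s}/2$, we have $\Delta_i(ab)\le2e^sN(a,b)$.*

*Proof.* Let $T=1/\|a-b\|$. Let $S$ be the set of points not separated from $a$ by any gap with clock at most $T$. These are the points whose labels share a certain prefix with the label of $a$, so $S$ is an interval of the order. In particular, if $b\in S$ then $\Delta_i(ab)\le|S|$.

For every $z\in V$,

$$\mathrm P[z\in S]\overset{\text{(a)}}=\mathrm E\Big[\exp\Big(-T\sum_{j=1}^s|\langle g_j,a-z\rangle|\Big)\Big]\overset{\text{(b)}}=\varphi\left(\frac{\|a-z\|}{\|a-b\|}\right)^{s}.$$

For (a), condition on the projections. The gaps separating $z$ from $a$ then have independent clocks of total rate $\sum_j|\langle g_j,a-z\rangle|$. Step (b) uses the independence of the $g_j$.

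By (3) and $s\ge t$, it follows that

$$\mathrm P[b\in S]\ge e^{-s}\qquad\text{and}\qquad\mathrm E|S|\le\sum_{z\in V}\rho(z)^s\le N(a,b).$$

By Markov's inequality, $|S|>2e^sN(a,b)$ with probability at most $e^{-s}/2$. So with probability at least $e^{-s}/2$, both $b\in S$ and $|S|\le2e^sN(a,b)$. ∎

The scale $T$ appears only in this proof and not in the algorithm. This is why the spread plays no role.

*Proof of Theorem 1.3.* For a fixed pair $a,b$, the number of orders satisfying the conclusion of Lemma 4.3 is binomial, with mean at least $ke^{-s}/2\ge(C/2)\log n$. By (2) and a union bound, with high probability every pair has at least $ke^{-s}/4$ such orders. In that event,

$$q(ab)\overset{\text{(c)}}\ge\frac1{knh}\cdot\frac{ke^{-s}}4\cdot\frac1{2e^sN(a,b)}=\frac1{8e^{2s}nh\,N(a,b)}\overset{\text{(d)}}\ge\frac{\ell(ab)}\tau,$$

by (c) equation (4) and (d) Lemma 4.2. Lemma 2.1 now yields a $(1\pm\epsilon)$-spectral approximation from

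$$m=\lceil C\tau\log(n)/\epsilon^2\rceil=O\big(\beta e^{O(t)}n\log^2(n)/\epsilon^2\big)$$

samples.

In each sample, a given vertex is at position $p$ or $p+j$ with probability at most $2/n$. Since $m/n\ge C\log n$, the binomial case of (2) shows that with high probability every vertex meets at most $3m/n$ sampled edges.

Finally, the orders take $O(ksn(d+\log n))$ time to build. Each sample takes $O(k+Q)$ time, to evaluate (4) and the kernel. Substituting the values of $k$ and $m$ gives the stated running time. ∎
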